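# Throughput-Delay Limits of Linear Broadcast Coding with Decoders of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source broadcasts blocks of $k$ packets to $n$ users over independent copies of a fixed two-state Markov channel with erasure probability $p$. Swapna, Eryilmaz and Shroff showed that random linear network coding (RLNC) has a throughput phase transition at $k=\Theta(\ln n)$. We determine how much of this survives when Gaussian elimination is restricted. A decoder has *width* $r$ if it uses an equation only when at most $r$ of its packets are unknown. We optimize over all linear block schemes, over any finite field and with full feedback, and require every user to decode.

The transition then occurs when $k$ is of order $(H_k/H_r)\ln n$, where $H_j$ is the $j$th harmonic number. When $H_r=o(H_k)$, the optimal mean decoding delay is asymptotic to $k/(1-p)+(H_k/H_r)\log_{1/\kappa}n$, for an explicit channel constant $\kappa$. On time invariant channels with $k\sim a\ln n$ and $r=k^{\gamma+o(1)}$, where $1/\gamma>1$ is not an integer, the excess over the delay of RLNC is asymptotic to $\lfloor1/\gamma\rfloor\log_{1/p}n$. We also treat small precodes and give lower bounds for inactivation decoding.

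## I. Introduction

Consider a base station that delivers a common stream to $n$ users over unreliable links. It codes over blocks of $k$ packets, and starts a new block when every user has decoded the current one. Swapna, Eryilmaz and Shroff [1] proved that the throughput of RLNC in this system vanishes when $k=o(\ln n)$ and tends to the capacity $1-p$ when $k=\omega(\ln n)$.

RLNC requires each user to solve a dense linear system. The same threshold is obtained in [1] for LT codes, which are decoded by peeling, that is, by solving one equation in one unknown at a time. That extension averages the throughput over the users, however, and lets some of them lose each block. It leaves open whether a cheap decoder can keep the logarithmic window when everyone must decode.

We answer this question for a family of decoders running from peeling (width $r=1$) to full elimination (width $r=k$). The source may use any linear block code and adapt it to feedback from all users. The channels are independent two-state Markov chains with the same fixed transition probabilities $\alpha,\beta\in(0,1)$. Our contributions are as follows.

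- We locate the phase transition for every width. For fixed $r$ it lies at $k=\Theta(\ln n\ln\ln n)$. The threshold $\ln n$ survives if $r=(\ln n)^{\Omega(1)}$ and is lost if $r=(\ln n)^{o(1)}$.
- When $H_r=o(H_k)$, we find the optimal mean delay to within a factor $1+o(1)$. The matching scheme uses feedback only to end a block.
- For time invariant channels and $k\sim a\ln n$, we find the optimal throughput at width $r=k^{\gamma+o(1)}$ whenever $1/\gamma>1$ is not an integer. It is a staircase in $\gamma$. Widths $k^{0.51}$ and $k^{0.99}$ give the same limit, which is strictly below that of RLNC.
- When $H_r=o(H_k)$, we show that a precode with $k^{\psi+o(1)}$ checks, $0\le\psi<1$, multiplies the delay term due to the decoder by exactly $1-\psi$.

Section II reviews earlier work and gives an example. Section III defines the system, and Section IV states and proves the main theorem. Section V evaluates the limiting throughputs. Section VI treats precodes and inactivation decoding, and Section VII concludes.

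## II. Related Work and Motivating Example

Yang and Shroff [2] sharpened [1] by computing the limiting throughput when $k\sim a\ln n$. For time invariant channels it is the solution $\eta_0\in(0,1-p)$ of

$$a\,D(\eta_0\,\|\,1-p)=\eta_0, \tag{1}$$

where $D$ is the binary relative entropy in nats. Their model assumes that any $k$ received packets suffice, so it assigns no cost to the decoder.

Luby's LT codes [3] decode with probability $1-\delta$ from $k+O(\sqrt k\ln^2(k/\delta))$ packets. A union bound over the users then gives capacity for $k=\omega(\ln^4n)$. Raptor codes [4] add a precode, and the online fountain codes of [5] also use equations with two unknowns. The closest upper bound is the peeling-decoded hash table of Fleischhacker, Larsen, Obremski and Simkin [6]. It lists $k$ items from $O(k+\log(1/\delta)\log\log(1/\delta))$ cells, in a setting without erasures.

We borrow three ideas. Stopping sets are standard in iterative decoding [7]. The observation that one set can isolate an element of a random set at only a few scales underlies the radio network lower bounds of Alon, Bar-Noy, Linial and Peleg [8] and Newport [9]. Lemma 1 is an exact form of it for every width. Lemma 5 follows the Poisson analysis of peeling by Darling and Norris [10] and Maneva and Shokrollahi [11].

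**Example 1.** Take $k=2$, peeling decoders and time invariant channels. For large $n$, any set of somewhat fewer than $u=\log_{1/p}n$ slots is missed entirely by some user. Suppose the source sends the first packet $N_1$ times, the second $N_2$ times, and combinations of both $N_{12}$ times.

Every user must hear about each packet, and must receive an uncoded packet in order to start. So each of $N_1+N_{12}$, $N_2+N_{12}$ and $N_1+N_2$ must be at least about $u$. The block therefore takes at least about $\frac32u=H_2u$ slots, whereas RLNC over a large field takes about $u$.

## III. System Model

**Definition 1 (Channel).** As in [1], user $i$ receives slot $t$ if and only if $C_i[t]=1$. The processes $C_i$ are independent Markov chains that move from ON to OFF with probability $\alpha$ and from OFF to ON with probability $\beta$. Both are fixed in $(0,1)$. Put

$$p=\frac{\alpha}{\alpha+\beta},\qquad \theta=1-\alpha-\beta,\qquad \kappa=\min\{p,1-\beta\},\qquad u=\frac{\ln n}{\ln(1/\kappa)}.$$

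The channel is *time invariant* if $\theta=0$.

The probability of an erasure $g$ slots from now is $p+(1-p)\theta^g$ if the current state is OFF, and $p-p\theta^g$ if it is ON. The infimum of the first expression over $g\ge1$ is $\kappa$.

**Definition 2 (Linear block scheme).** In each slot the source sends a linear combination, over a finite field of its choice, of the $k$ packets in the current block. The coefficients may depend on private randomness and on all past channel states, and are made known to the users at no cost. The *support* $A_t\subseteq[k]$ of slot $t$ is the set of packets with nonzero coefficient. A *code of length $N$* is a list of $N$ coefficient vectors.

**Definition 3 (Decoder of width $r$).** Slot $t$ is *usable* for $S\subseteq[k]$ if $1\le|A_t\cap S|\le r$. The decoder keeps the set $S$ of unresolved packets, initially $[k]$. In one step, it substitutes the resolved packets into all received equations usable for $S$, and resolves every packet that these equations jointly determine. It repeats this while it makes progress.

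A nonempty $S$ is a *stopping set* of a user if a step from $S$ resolves nothing. A step from a larger set $S'$ then resolves no element of $S$ either, because an equation usable for $S'$ is either usable for $S$ or disjoint from $S$. Hence a user decodes if and only if it has no stopping set. Otherwise it halts at its largest stopping set. Extra packets or extra width can only shrink this set.

**Definition 4 (Delay and throughput).** Let $U^{(j)}$ be the number of slots spent on block $j$, which ends when all users have decoded it. The mean delay of a scheme is $\limsup_{L\to\infty}L^{-1}\sum_{j\le L}\mathbb E[U^{(j)}]$. Let $U^*(n,k,r)$ be its infimum over linear block schemes with decoders of width $r$. The optimal throughput is $\eta^*(n,k,r)=k/U^*(n,k,r)$.

All our estimates are uniform in the channel states preceding a block, so it suffices to study a single block. Limits are taken as $n\to\infty$. We write $H_j=\sum_{i=1}^j1/i$ and

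$$V(S)=\{t:|A_t\cap S|\le r\}.$$

Note that $V(S)$ grows as $S$ shrinks.

## IV. Analysis of Bounded-Width Decoding for Time Correlated Erasure Channels

**Theorem 1.** *Let $1\le r\le k$ depend on $n$, and put $\Lambda=uH_k/H_r$.*

*(a) If $k=o(\Lambda)$, then $\eta^*(n,k,r)\to0$.*

*(b) If $k=\omega(\Lambda)$, then $\eta^*(n,k,r)\to1-p$.*

*(c) If $H_r=o(H_k)$, then*

$$U^*(n,k,r)=(1+o(1))\Big(\frac{k}{1-p}+\Lambda\Big).$$

*(d) Let the channel be time invariant and let $k\sim a\ln n$ with $0<a<\infty$. Suppose that $\ln r/\ln k\to\gamma\in(0,1)$ and that $1/\gamma$ is not an integer. Then, with $\eta_0$ given by (1),*

$$U^*(n,k,r)=(1+o(1))\Big(\frac{k}{\eta_0}+\Big\lfloor\frac1\gamma\Big\rfloor u\Big).$$

In both (c) and (d), the first term pays for resolving almost all packets and the second for resolving the last few. The main task in the lower bounds is to show that the same slots cannot serve both purposes.

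### A. Preliminary Lemmas

**Lemma 1.** *Let $A$ be a $d$-element subset of a $q$-element set, and let $R_s$ be a uniformly random $s$-element subset of the latter. Then*

$$\sum_{s=1}^q\frac1s\,P(1\le|A\cap R_s|\le r)=H_{\min\{d,r\}}.$$

*Proof.* Order the $q$ elements at random and let $R_s$ consist of the first $s$. For $1\le j\le d$, the $j$th element of $A$ is in position $s$ with probability $\frac jsP(|A\cap R_s|=j)$. These probabilities sum to one over $s$. Divide by $j$ and sum over $j\le\min\{d,r\}$. ∎

**Lemma 2.** *The following hold for one user, from either initial state.*

*(i) Let $c_0=1/(1-|\theta|)$. For $V\subseteq[N]$ and $y>0$,*

$$P\Big(\Big|\sum_{t\in V}C[t]-(1-p)|V|\Big|\ge c_0+y\Big)\le2e^{-y^2/(2c_0^2N)}.$$

*(ii) A given set of at most $(1-\varepsilon)u$ slots is entirely erased with probability at least $p(1-|\theta|)\,n^{-1+\varepsilon}$.*

*Proof.* Put $Z_t=C[t]-(1-p)$. Then $Z_t=\theta Z_{t-1}+\xi_t$, where the $\xi_t$ are martingale differences bounded by one. So $\sum_{t\in V}Z_t$ is a linear combination of $Z_0,\xi_1,\dots,\xi_N$ with deterministic coefficients bounded by $c_0$. Azuma's inequality gives (i).

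For (ii), the first slot of the set is erased with probability at least $\kappa p(1-|\theta|)$. Given the preceding erasures, each later slot is erased with probability at least $\kappa$. Now use $\kappa^u=1/n$. ∎

The next lemma holds for all codes simultaneously, which is why feedback does not affect our lower bounds.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$. Consider at most $\exp((\ln n)^{O(1)})$ properties of a single user's erasure pattern, each of probability at least $n^{-1+\varepsilon/2}$ from either initial state. With probability $1-o(1)$, each property holds for some user.*

*In particular, let $N\le\ln^4n$. With probability $1-o(1)$, in every code of length $N$ that all users decode,*

$$\text{each nonempty }S\subseteq[k]\text{ has more than }(1-\varepsilon)u\text{ usable slots.}\tag{2}$$

*Proof.* A given property fails for all users with probability at most $\exp(-n^{\varepsilon/2})$, so a union bound gives the first claim. By Lemma 2(ii), it follows that every subset of $[N]$ of size at most $(1-\varepsilon)u$ is missed entirely by some user. A user who misses all slots usable for $S$ has $S$ as a stopping set. ∎

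The remaining two lemmas serve the constructions.

**Lemma 4.** *Given $N$ supports, the coefficients can be chosen so that a user who receives at least $|S|$ slots usable for $S$ does not have $S$ as a stopping set. The field depends only on $N$ and $k$, and may be binary if $r=1$.*

*Proof.* The case $r=1$ is immediate. In general, regard the coefficients on the supports as indeterminates. Over a large enough field, choose their values so that every minor that is a nonzero polynomial stays nonzero.

For a set $E$ of slots, let $\Gamma(E)=S\cap\bigcup_{t\in E}A_t$. Among the received usable slots, take a minimal nonempty $E$ with $|\Gamma(E)|\le|E|$. One exists, since any $|S|$ of these slots satisfy the inequality. Minimality gives $|\Gamma(E)|=|E|$, and gives Hall's condition for matching $E$ to $\Gamma(E)$. The corresponding square matrix is therefore nonsingular, and these equations determine the packets in $\Gamma(E)$. ∎

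For a nonnegative measure $\mu$ on $[k]$, write $|\mu|$ for its mass and define

$$a_s(\mu)=\sum_d\mu(d)\binom{k-s}{d-1}\Big/\binom kd,\qquad \varphi(b)=b-1+e^{-b}.$$

**Lemma 5.** *Suppose a user holds, independently for each nonempty $A\subseteq[k]$, a Poisson number of packets with support $A$, with mean $\mu(|A|)/\binom k{|A|}$. If $s\ge1$ and $b_s=a_s(\mu)-\ln(k/s)\ge0$, then peeling leaves exactly $s$ packets unresolved with probability at most $e^{-s\varphi(b_s)}$.*

*Proof.* Start with $P_0=\emptyset$ and no marked packets. At step $j$, mark every unmarked $v$ for which the user holds a support $B\cup\{v\}$ with $B\subseteq P_j$. If a marked packet lies outside $P_j$, add one such packet to form $P_{j+1}$. Otherwise peeling has halted with $k-j$ packets unresolved.

For $j\ge1$, the supports that are new at step $j$ have two elements outside $P_{j-1}$, whereas those inspected earlier have at most one. The new supports are distinct for distinct $v$. For each $v$, their total mean is $a_{k-j}-a_{k-j+1}$, where $a_{k+1}=0$ covers step $0$.

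Thus, until the process halts, the number of unmarked packets after step $j$ evolves like the number of $k$ independent unit exponentials that exceed $a_{k-j}$. The probability in question is therefore at most $P(\mathrm{Bin}(k,e^{-a_s})\ge s)$. This binomial has mean $se^{-b_s}$, and the Chernoff bound gives the claim. ∎

### B. Throughput and Delay Analysis

A user needs $k$ receptions, and the gaps between receptions have mean $1/(1-p)$. Hence

$$U^*\ge(k-1)/(1-p).\tag{3}$$

Our other lower bounds show that, with probability $1-o(1)$, no code of a certain length $N$ is decoded by all users. Since shorter codes can be padded, this gives $U^*\ge(1-o(1))N$.

**Proof of (a).** The hypothesis implies $\Lambda\le\ln^2n$ for large $n$. Take $N=\lfloor\Lambda/2\rfloor$ and $\varepsilon=1/4$. Apply (2) to a random $s$-subset of $[k]$, take expectations, divide by $s$ and sum over $s$. Lemma 1 gives $\frac34uH_k\le NH_r$, which is false. So $U^*\ge(\frac12-o(1))\Lambda$. ∎

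**Proof of the lower bound in (c).** The hypothesis implies $k\to\infty$ and $r=k^{o(1)}$. If $k>\ln^3n$, then $\Lambda=o(k)$ and (3) suffices. Assume therefore that $k\le\ln^3n$. Fix $\delta\in(0,1)$ and a much smaller $\varepsilon>0$, and set

$$N=\Big\lfloor(1-\delta)\Big(\frac k{1-p}+\Lambda\Big)\Big\rfloor,\qquad w=\Big\lceil\frac{k}{\ln^2k}\Big\rceil.$$

Call a user *typical* for a list of $N$ supports if, for every $w$-set $T$, it receives at most $(1-p)|V(T)|+\varepsilon N$ slots of $V(T)$. There are at most $k^w=e^{o(k)}$ such sets, and $N=\Omega(k)$. By Lemma 2(i), a user is typical with probability $1-o(1)$. There are $2^{kN}$ lists, so by Lemma 3 we may assume that every list has a typical user and that (2) holds.

Suppose all users decode some code of length $N$, and run the decoder of a user typical for it. Let $S$ be its last unresolved set of size at least $w$, and choose a $w$-set $T\subseteq S$. Every equation used up to and including the step from $S$ lies in $V(T)$. These equations determine more than $k-w$ packets, so there are more than $k-w$ of them. Hence

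$$|V(T)|\ge\frac{k-w-\varepsilon N}{1-p}.\tag{4}$$

Next let $w'=\lfloor\varepsilon w/r\rfloor=k^{1-o(1)}$. Apply (2) to a random $s$-subset of $T$, take expectations, divide by $s$ and sum over $s\le w'$. A slot of $V(T)$ meets this subset with probability at most $rs/w$, so it contributes at most $rw'/w\le\varepsilon$ to the sum. Any other slot contributes at most $H_r$, by Lemma 1. Therefore

$$(1-\varepsilon)uH_{w'}\le H_r\,(N-|V(T)|)+\varepsilon N.\tag{5}$$

Since $H_{w'}\sim H_k$, (4) and (5) give

$$N\ge(1-O(\varepsilon)-o(1))\Big(\frac k{1-p}+\Lambda\Big).$$

This contradicts the choice of $N$ when $\varepsilon$ is small enough. ∎

**Proof of the upper bound in (c).** Fix a small $\varepsilon>0$. We construct a random code of length $(1+O(\varepsilon)+o(1))(k/(1-p)+\Lambda)$ that all users decode with probability $1-o(1)$. Sending independent copies until the block is complete multiplies the mean delay by at most $1+o(1)$. We specify the supports, and take the coefficients from Lemma 4.

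*Step 1: large stopping sets.* Put

$$K=k+\Lambda,\qquad \ell=2\ln(nk),\qquad Q=K/\ell,\qquad f=\varphi(\varepsilon).$$

Since $\Lambda=\omega(\ln n)$, we have $Q\to\infty$. Let $\sigma(1)=1$ and $\sigma(d)=k/(d(d-1))$ for $2\le d\le k$. This is Luby's ideal soliton, scaled to mass $k$. Writing $\mathbf 1_d$ for a unit mass at $d$, define

$$\mu_1=\sigma+\varepsilon K\,\mathbf 1_1+\varepsilon K\,\mathbf 1_{d_0},\qquad d_0=\min\{k,\lceil fQ/2\rceil\}.$$

Let $\mu\ge\mu_1$ be a measure of mass $O(K)$, to be chosen in Step 2. The code begins with $N_1=\lceil(1+\varepsilon)|\mu|/(1-p)\rceil$ independent supports. Each has its size drawn from $\mu/|\mu|$ and is uniform given its size.

By Lemma 2(i), a user receives at least $(1+\varepsilon/2)|\mu|$ of these slots, except with probability $e^{-\Omega(K)}$. A Poisson variable of mean $|\mu|$ exceeds this number with probability $e^{-\Omega(K)}$. The supports are independent of the channel. So, outside an event of probability $o(1/n)$, the user's packets contain a sample of the kind in Lemma 5.

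Apply Lemma 1 to an $(s-1)$-subset of a $(k-1)$-set, with unrestricted width. This gives

$$a_s(\sigma)=\frac1k+\sum_{j=1}^{k-1}\frac1j\binom{k-s}{j}\Big/\binom{k-1}{j}=H_k-H_{s-1}\ge\ln\frac ks.$$

The added mass at $1$ therefore gives $b_s\ge\varepsilon K/k\ge\varepsilon$. By convexity, $\varphi(b_s)\ge fb_s/\varepsilon$. Hence $s\varphi(b_s)\ge\ell$ whenever $s\ge k/(fQ)$.

Now let $1\le s<k/(fQ)$. Then $d_0=\lceil fQ/2\rceil$, and the mass at $d_0$ gives

$$b_s\ge\varepsilon K\,\frac{d_0}{k}\Big(1-\frac{(d_0-1)(s-1)}{k-1}\Big)\ge\frac{\varepsilon KfQ}{4k}.$$

So in all cases $s\varphi(b_s)\ge\ell$ for $s\ge s_0:=4k/(fQ)^2$.

Call $S$ *small* if $1\le|S|<s_0$. Since $nke^{-\ell}\to0$, Lemma 5 shows that with probability $1-o(1)$, all stopping sets of all users are small.

If $k>n$, then $s_0\le4\ell^2/(f^2k)<1$ for large $n$, and there are no small sets. Otherwise $\ell\le4\ln n$, so $s_0=O(\ell/Q)=o(\ln n)$. The number of small sets is then at most

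$$(ek/s_0)^{s_0}=\exp\big(O(\ell\ln Q/Q)\big)=n^{o(1)}.$$

*Step 2: small stopping sets.* Define

$$\nu=\mathbf 1_k+\sum_{d=1}^k\frac{\mathbf 1_d}{dH_r},\qquad\text{so that}\qquad u|\nu|=u+\Lambda\sim\Lambda.$$

For every nonempty $S$,

$$\sum_d\nu(d)\,P(\text{a random support of size }d\text{ is usable for }S)\ge1.\tag{6}$$

The mass at $k$ gives this when $|S|\le r$, and Lemma 1 gives it otherwise.

We shall select, for each small $S$, some slots usable for $S$. We do so in such a way that, with probability $1-o(1)$ over the supports, the number $Y$ of selected slots that a given user receives satisfies

$$\mathbb E[\zeta^Y]\le n^{-1-\varepsilon/4}\tag{7}$$

for all small $S$, with a constant $\zeta\in(0,1)$. The placement of these slots depends on the channel memory.

*Case $\theta\ge0$, where $\kappa=p$.* Take $\mu=\mu_1+(1-p)u\nu$ and send no further slots. By (6), each slot is independently usable for $S$ with probability at least $\pi=(1-p)u/|\mu|$. Here $\pi\to0$ and $N_1\pi\ge(1+\varepsilon)u$.

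Fix a small $\zeta>0$, an integer $g\ge1$ with $\theta^g\le\zeta$, and $G=\lceil g/\zeta\rceil$. Form $\lfloor N_1/G\rfloor$ consecutive intervals of $G$ slots. Call an interval *good* if one of its last $G-g$ slots is usable for $S$. The intervals are good independently, and the expected number of good ones is at least $(1-\zeta-o(1))(1+\varepsilon)u$.

For $\zeta$ small enough, the Chernoff bound gives at least $(1+\varepsilon/2)u$ good intervals, except with probability $n^{-\Omega(1)}$. A union bound covers all small sets. Select one such usable slot from each good interval. These slots are at least $g$ apart, and at least $g$ from the start. Each is erased with probability at most $\kappa+\zeta$, given the outcomes of the earlier ones. Thus

$$\mathbb E[\zeta^Y]\le(\kappa+2\zeta)^{(1+\varepsilon/2)u},$$

which gives (7) for $\zeta$ small enough.

*Case $\theta<0$, where $\kappa=1-\beta$.* Take $\mu=\mu_1$ and fix a large integer $G$. Append $\lceil(1+\varepsilon)u|\nu|/G\rceil$ runs of $G$ consecutive slots. The slots of a run share one random support, whose size is drawn from $\nu/|\nu|$, independently across runs.

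By (6), the Chernoff bound and a union bound, every small $S$ has at least $(1+\varepsilon/2)u/G$ usable runs, with probability $1-o(1)$. Select all their slots. Given the past, a run is entirely erased with probability at most $\zeta:=\kappa^{G-1}$. Thus

$$\mathbb E[\zeta^Y]\le(2\kappa^{G-1})^{(1+\varepsilon/2)u/G},$$

which gives (7) for $G$ large enough.

In both cases the code has the stated length. By (7) and Markov's inequality,

$$P(Y<s_0)\le\zeta^{-s_0}n^{-1-\varepsilon/4}=n^{-1-\varepsilon/4+o(1)}.$$

Take a union bound over the $n$ users and the $n^{o(1)}$ small sets. By Lemma 4, with probability $1-o(1)$ no user has a small stopping set. Together with Step 1, this shows that all users decode. ∎

For $r=1$ and $\theta\ge0$, this scheme is an ordinary binary LT code. In that case, when $k\to\infty$, no peeling-decoded linear block scheme improves on it to first order.

**Proof of (b).** Here $h=\sqrt{\min\{k/u,H_k\}}\to\infty$. Let $r'$ be the largest integer in $[1,r]$ with $H_k/H_{r'}\ge h$. Either $r'=r$, or $H_k/H_{r'}\le2H_k/H_{r'+1}<2h$. In both cases $uH_k/H_{r'}=o(k)$. Part (c) applies to $r'$, so

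$$U^*(n,k,r)\le U^*(n,k,r')=(1+o(1))\frac k{1-p}.$$

The reverse inequality is (3). ∎

### C. Decoding Delay at the Critical Window

We now prove (d). Put $J=\lfloor1/\gamma\rfloor$, so that $1/(J+1)<\gamma<1/J$. In this regime $\kappa=p$ and $u=\Theta(k)$.

The lower bound must follow an unlucky user through its decoding, which depends on the coefficients as well as the supports. To treat all fields at once we use a theorem of Nelson [12]: for $q\ge12$, at most $2^{q^3/4}$ matroids on the ground set $[q]$ are representable over some field.

**Proof of the lower bound in (d).** Fix a small $\delta>0$ and a much smaller $\varepsilon>0$. Let $w=\lceil k/\ln^2k\rceil$ and

$$N=\lfloor(1-\delta)(k/\eta_0+Ju)\rfloor,\qquad M=\lfloor(1-\varepsilon)k/\eta_0\rfloor.$$

We have $M\le N$ when $\delta$ is small.

For a fixed code of length $N$, reveal one user's erasure pattern while running its decoder. When the unresolved set is $S$, query the unqueried slots of $V(S)$ in increasing order, and then perform a decoding step. When the decoder halts, query any remaining slots. The channel is time invariant, so the answers, in the order obtained, are independent Bernoulli$(1-p)$ variables.

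Call the user *slow* if at most $k-w$ of the first $M$ answers are receptions. Since $\eta_0M\le k-w$ for large $n$, this has probability at least

$$P(\mathrm{Bin}(M,1-p)\le\eta_0M)=e^{-MD(\eta_0\|1-p)-O(\ln M)}=n^{-1+\varepsilon+o(1)}.$$

The query procedure depends on the code only through the matroid formed by its $N$ coefficient vectors and the $k$ unit vectors. By Nelson's theorem and Lemma 3, we may therefore assume that every code has a slow user and that (2) holds.

Suppose all users decode, and let $S$ be the unresolved set of a slow user at its $M$th query. It has resolved at most $k-w$ packets, and all $M$ queried slots lie in $V(S)$. So there is a $w$-set $T_J\subseteq S$ with $|V(T_J)|\ge M$.

For $j=J-1,\dots,0$, we choose $T_j\subseteq T_{j+1}$ of size $\lfloor k^{j/J}\rfloor$. A slot of $V(T_{j+1})$ meets a random subset of this size with probability at most

$$r|T_j|/|T_{j+1}|=k^{\gamma-1/J+o(1)}=o(1).$$

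We can therefore choose $T_j$ to meet only $o(N)$ slots of $V(T_{j+1})$. By (2), more than $(1-\varepsilon)u$ slots are usable for $T_j$. All of them lie in $V(T_j)$, and all but $o(N)$ lie outside $V(T_{j+1})$. Hence

$$|V(T_j)|\ge|V(T_{j+1})|+(1-\varepsilon)u-o(N).$$

Summing over $j$ gives $N\ge M+(1-\varepsilon)Ju-o(N)$, a contradiction. ∎

**Proof of the upper bound in (d).** Fix $\varepsilon>0$ and use phases $j=0,\dots,J$. Phase $0$ has $\lceil(1+\varepsilon)k/\eta_0\rceil$ slots, and each other phase has $\lceil(1+\varepsilon)u\rceil$.

We have $D(x\|1-p)\to\ln(1/p)$ as $x\to0$. By this, (1) and the Chernoff bound, there is a constant $\zeta>0$ with the following property. With probability $1-o(1)$, every user receives at least $(1+\zeta)k$ slots of phase $0$ and at least $2\zeta k$ slots of each other phase.

Let $z_j=k^{1-j/(J+1)}$. In phase $j$, put each packet in each support independently with probability $\min\{1,r/(2z_j)\}$. Consider a set $S$ with $z_{j+1}\le|S|\le z_j$. A support of phase $j$ meets $S$ in at most $r/2$ elements on average, so it meets $S$ in more than $r$ with probability $o(1)$. It also misses $S$ with probability $o(1)$, since $rz_{j+1}/z_j\to\infty$. Both estimates are uniform in $S$.

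The probability that more than $\zeta k$ slots of phase $j$ are unusable for $S$ is thus at most $2^{O(k)}\,o(1)^{\zeta k}=e^{-\omega(k)}$. By a union bound over the $2^k$ sets, we can fix supports for which this happens for no $S$.

On the reception event above, every user then receives at least $k$ usable slots for each set belonging to phase $0$. For each other nonempty set it receives at least $\zeta k\ge z_1$ usable slots. By Lemma 4, all users decode. Repeating the code upon failure completes the proof. ∎

## V. Numerical Results

The values below are limits computed from Theorem 1. They are not simulations, and we make no claim about their accuracy for moderate $n$.

*Study 1) Width at the critical window.* For $k\sim a\ln n$, part (d) gives

$$\eta^*\to\Big(\frac1{\eta_0}+\frac{\lfloor1/\gamma\rfloor}{a\ln(1/p)}\Big)^{-1}.$$

| | RLNC | $\frac12<\gamma<1$ | $\frac13<\gamma<\frac12$ | $\frac14<\gamma<\frac13$ |
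|---|---|---|---|---|
| $p=0.5,\ a=1$ | 0.197 | 0.153 | 0.126 | 0.106 |
| $p=0.1,\ a=50$ | 0.841 | 0.835 | 0.829 | 0.823 |

*Study 2) Channel memory.* For fixed $r$ and $k\sim\ln n\ln\ln n$, part (c) gives

$$\eta^*\to\Big(\frac1{1-p}+\frac1{H_r\ln(1/\kappa)}\Big)^{-1}.$$

We use the three channels of capacity $0.5$ compared in [1].

| $\alpha=\beta$ | $r=1$ | $r=2$ | RLNC |
|---|---|---|---|
| 0.3 | 0.290 | 0.338 | 0.5 |
| 0.5 | 0.290 | 0.338 | 0.5 |
| 0.7 | 0.353 | 0.392 | 0.5 |

Bursts cost nothing in this limit, because the slots usable for a given set can be spread out. Rapid alternation helps, because consecutive slots are then unlikely to be erased together.

## VI. Extensions

We consider two standard ways of strengthening a peeling decoder.

### A. Precodes

In a Raptor-type scheme, a block is first mapped to $k'=k+m$ intermediate packets that satisfy $m$ linear checks known to all users. The source sends combinations of the intermediate packets. The decoder of width $r$ treats the checks as received equations and must resolve all $k'$ packets. Checks are never erased, so (2) can fail for small sets.

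**Theorem 2.** *Suppose $H_r=o(H_k)$ and $\ln m/\ln k\to\psi\in[0,1)$. The optimal mean delay over linear block schemes with at most $m$ precode checks is*

$$(1+o(1))\Big(\frac k{1-p}+(1-\psi)\Lambda\Big).$$

*Proof.* For the lower bound, follow the proof of Theorem 1(c) on the intermediate packets, of which there are $k'\sim k$. The checks supply only $k'-k$ equations, so (3) and (4) still hold.

Now prune $T$. While some check meets the current set in between $1$ and $w/(2m)$ elements, delete those elements. Each check causes at most one such deletion. The final set $T'$ therefore has at least $w/2$ elements, and $V(T')\supseteq V(T)$.

Let $s\ge s_1:=\lceil32mr\ln k\rceil$. A check that meets $T'$ meets a random $s$-subset of $T'$ in at least $16r\ln k$ elements on average. By the hypergeometric Chernoff bound, it is usable with probability at most $k^{-2}$. So with probability at least $1-1/k$ no check is usable. The subset must then have more than $(1-\varepsilon)u$ usable slots, as in Lemma 3.

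Sum with weights $1/s$ over $s_1\le s\le\varepsilon w/(2r)$. These weights total $(1-\psi-o(1))H_k$. We obtain (5) with $T'$ in place of $T$ and with this total in place of $H_{w'}$. Combining it with (4) gives the lower bound.

For the upper bound, use no precode if $\psi=0$. Otherwise draw $m$ independent checks, each with a uniform support of size $d$ with probability $1/(dH_{k'})$. By Lemma 1, a check meets a given nonempty set in exactly one element with probability $1/H_{k'}$. Let

$$s_2=\lfloor m/(2H_{k'}^2)\rfloor=k^{\psi+o(1)}.$$

Since $(k')^{s_2}e^{-m/H_{k'}}<1$, we can fix the checks so that no set of size at most $s_2$ is a stopping set. Their solution space has dimension at least $k$, so it can carry the block.

Now use the construction of Theorem 1(c) on $k'$ packets, with $\nu$ truncated to sizes

$$d\le d_1:=\lceil16k'r\ln k/s_2\rceil=k^{1-\psi+o(1)}.$$

A random support of size above $d_1$ is usable for a set of size above $s_2$ with probability at most $k^{-2}$. So for such sets, (6) holds with $1-o(1)$ on the right, which suffices in Step 2. The truncated measure has mass $(1-\psi+o(1))H_k/H_r$, and this gives the stated length. ∎

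Thus, at fixed width, even $k^{0.99}$ checks leave the transition at $\ln n\ln\ln n$.

### B. Inactivation Decoding

An inactivation decoder [13] peels, but may up to $I$ times declare an unresolved packet to be a symbolic unknown and continue. At the end it solves for these unknowns using all received equations.

**Corollary 1.** *For linear block schemes without a precode, Theorem 1(a) and the lower bound in Theorem 1(c) hold for decoders with at most $I<k$ inactivations, with $r=I+1$. This is true however the inactivated packets are chosen.*

*Proof.* The proofs use the decoder only through (2) and (4). Consider a successful user and a nonempty set $S$. If every packet of $S$ is inactivated, then $|S|\le I$, and some received equation must involve $S$. Otherwise, the first packet of $S$ to be peeled comes from an equation whose other elements in $S$ are inactive. Either way the user has received a slot usable for $S$, so (2) holds.

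For (4), let $T$ consist of the last $w$ packets that the typical user peels or inactivates. At least $k-w-I$ earlier packets were peeled, using distinct received equations disjoint from $T$. So (4) holds with $w+I$ in place of $w$. This suffices, because $I=o(k)$ in part (c). ∎

In particular, $(\ln n)^{o(1)}$ inactivations cannot restore the threshold $\ln n$. We do not prove a matching upper bound for these decoders.

## VII. Conclusion

The logarithmic coding window of [1] depends on the power of the decoder. When every user must decode and elimination is limited to equations with at most $r$ unknowns, the phase transition of the best linear block scheme occurs when $k$ is of order $(H_k/H_r)\ln n$. Neither feedback nor a larger field moves it lower.

We found the optimal delay to first order when $H_r=o(H_k)$. On time invariant channels at the critical window, we also found it for polynomial widths, where it forms a staircase. The behavior at the jumps of this staircase, its form on channels with memory, and the exact value of a given number of inactivations remain open.
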